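# Detecting Hidden Confounding That Independence Tests Miss In Multi-Environment Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal mechanisms vary independently across environments, unconfoundedness implies conditional independencies between observations from the same environment. Karlsson and Krijthe (2023) detect hidden confounding by testing one of them. We study how far this approach can be improved by testing more. For every $\eta\in(0,1/2)$ and every sufficiently large number $N$ of observations per environment, we construct a confounded, unfaithful model whose data satisfy every conditional independence, and indeed every polynomial equation, implied by unconfoundedness. Its covariate and treatment are binary, its outcome has $O(\log N)$ bits, and its propensity scores lie in $[\eta,1-\eta]$. No valid test of these constraints has power above its level, however many environments are observed. Yet a Bell inequality tailored to the model detects the confounding from 30 environments, with level 0.05 and power 0.95. We then ask how much confounding can remain visible in two observations when all independencies among $N$ observations hold. For binary treatment and outcome, a finite covariate with the same distribution in all environments, and $\eta\le1/4$, the worst-case Kullback–Leibler divergence from the unconfounded models is $N^{-1}e^{-\Theta(N\sqrt\eta)}$, up to constant factors.

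## 1 Introduction

Observational estimates of the effect of a treatment $T$ on an outcome $Y$ usually rest on the premise that the measured covariates $X$ account for all confounding. Data from several environments can refute this premise. Karlsson and Krijthe (2023) showed that, if the causal mechanisms vary independently between environments and there is no hidden confounder, then two individuals $i\ne j$ from the same environment satisfy

$$T_j\perp Y_i\mid T_i,X_i,X_j. \tag{1}$$

Under faithfulness, hidden confounding violates (1). They also found an unfaithful Gaussian example, and asked whether the large number of environments that their procedure sometimes needs is due to the theory or to the test.

There are two evident ways to improve the procedure: use a better test of (1), or test further independencies that involve more individuals. In this work we show that both together can miss confounding that a few dozen environments suffice to reveal.

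As an illustration, take one young and one old patient from each of many hospitals. Without confounding, each patient's outcome depends on their own treatment and on a hospital effect that is unrelated to the treatments. This is the causal structure of a Bell experiment. Condition (1) says only that one patient's treatment does not *signal* to the other patient's outcome. The structure also implies Bell inequalities, and a hidden confounder can violate these without signalling.

**Contributions** For each overlap level and all large $N$, we construct a confounded model with a finite outcome alphabet that satisfies all polynomial equality constraints on $N$ observations but is detected from 30 environments (Sec. 4, Theorem 1). For binary outcomes and a shared covariate distribution, we determine how quickly the independencies among $N$ observations come to imply the inequalities on two. The upper and lower bounds match up to constants in front and in the exponent (Sec. 4, Theorem 2). We show that the first separation survives perturbations that violate (1) (Sec. 4.1). Lastly, we give a Bell test that is valid in finite samples without knowledge of the treatment assignment (Sec. 4.2).

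## 2 Problem setting

Throughout, $T$ is binary, $X$ and $Y$ take finitely many values, and logarithms are natural. We call the values of $X$ *strata* and $V=(X,T)$ the *setting* of an observation.

**Definition 1 (Model).** An environment is a triple $(w,\pi,q)$ consisting of a covariate distribution $w(x)$, a propensity score $\pi(t\mid x)$ and an outcome distribution $q(y\mid x,t)$. A *model* $P$ is a probability distribution over environments.

The data come from $K$ environments drawn independently from $P$. Each supplies $N$ independent observations from $w(x)\pi(t\mid x)q(y\mid x,t)$. We write $P_N$ for the marginal law of the $N$ observations from one environment.

**Definition 2 (Unconfounded model).** A model is *unconfounded* if $q\perp(w,\pi)$ or $\pi\perp(w,q)$.

This covers every graph of Karlsson and Krijthe (2023, Theorem 1) in which the hidden variable $U$ is not a confounder, with the mechanisms $\Theta_X,\Theta_T,\Theta_Y,\Theta_U$ mutually independent as in their hierarchical graph. If $U$ is not a parent of $Y$, then $q$ is a function of $\Theta_Y$, which does not enter $(w,\pi)$. If $U$ is not a parent of $T$, then $\pi$ is a function of $\Theta_T$, which does not enter $(w,q)$.

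The confounded models that we study satisfy two assumptions. We never impose them on the unconfounded models.

**Assumption 1 (Shared covariate distribution).** The distribution $w$ is positive and non-random.

**Assumption 2 (Overlap).** For a given $\eta\in(0,1/2)$, almost surely $\eta\le\pi(t\mid x)\le1-\eta$ for all $x,t$.

**Realizing a model by hidden confounding** Any model satisfying Assumption 1 arises from independent mechanisms with a hidden confounder. Let $U=(T^*_x,Y^*_x)_x$ have independent components with laws $\pi(t\mid x)q(y\mid x,t)$, and put $T=T^*_X$ and $Y=Y^*_X$. Only $\Theta_U$ varies between environments. The treatment has no effect, so any dependence of $q$ on $t$ is confounding bias. We read all our constructions in this way.

**Definition 3 (Passing at order $N$).** A model *passes at order $N$* if

$$Y_J\perp V_{[N]\setminus J}\mid V_J\qquad\text{for all }J\subseteq[N]=\{1,\dots,N\}.$$

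Passing at order 2 implies (1). The next lemma shows that Definition 3 leaves no further independence to be tested.

**Lemma 1.** *Let $P$ satisfy Assumptions 1 and 2 and pass at order $N$. Then $P_N$ satisfies every polynomial equation that holds for $Q_N$ for all unconfounded $Q$ on the same alphabets. In particular, it satisfies every conditional independence common to these laws.*

## 3 Related work

The closest work is that of Karlsson and Krijthe (2023) and Guo et al. (2023). The latter connect independent mechanisms to independencies of all orders in an infinite exchangeable sequence. Later methods look for dependence between mechanism shifts (Mameche et al., 2024; Nanavati et al., 2026) or between fitted mechanism parameters (Karlsson and Krijthe, 2025). The last of these avoids conditional independence testing by assuming a parametric model that can be fitted within each environment. We make no such assumption.

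Inequality constraints have a long history in causal inference (Pearl, 1995). Wood and Spekkens (2015) pointed out that independence-based causal discovery cannot see violations of the CHSH inequality (Clauser et al., 1969). No-signalling correlations can violate that inequality maximally (Popescu and Rohrlich, 1994), and dependence between settings and hidden variables can produce violations classically (Hall, 2010). Example 1 below is of this kind. Lemma 1 is a symmetric version of the fact that local and no-signalling correlations have the same affine hull (Pironio, 2005). The added difficulty in our setting is that individuals are i.i.d. within an environment, all treatment patterns can occur, and no subset of the $N$ individuals may signal to the rest.

De Finetti theorems for no-signalling distributions were proved by Barrett and Leifer (2009) and Christandl and Toner (2009). Brandão and Harrow (2013) obtained an average total variation error of order $N^{-1/2}$, regardless of the number of settings. Their conditioning argument, also found in Raghavendra and Tan (2012), gives order $1/N$ in Kullback–Leibler divergence. Theorem 2 improves this by an exponential factor for multi-environment models with overlap, and shows that the order of the exponent is optimal.

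Our constructions borrow secret sharing (Shamir, 1979), Chebyshev moment matching (Wu and Yang, 2019), a duality argument for limited independence (Austrin and Håstad, 2011), and the idea of locally consistent Gaussian rounding (Charikar et al., 2009).

## 4 Hidden confounding that passes the independence tests

We begin with a small example that defeats (1).

**Example 1.** Let $X$ be a fair bit. Each environment draws independent fair bits $a_0,a_1,Z$. An individual receives $T=a_X$ with probability $1-\eta$ and has outcome $Y=Z+Xa_0T \bmod 2$. Because of $Z$, a single outcome is independent of all settings, so the model passes at order 2. Let

$$W_{st}=\Pr(Y_1+Y_2\equiv st \bmod 2\mid X_1=0,\ X_2=1,\ T_1=s,\ T_2=t).$$

Then $W_{s0}=1$ and $W_{s1}=1-\eta$, so $\sum_{s,t}W_{st}=4-2\eta>3$. Every unconfounded model has $\sum_{s,t}W_{st}\le3$, by Lemma 2 below.

Here a third individual would expose a dependence. Our first result removes that remedy.

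**Theorem 1.** *Fix $\eta\in(0,1/2)$. For every $N\ge N_0(\eta)$ there is a model $P$ satisfying Assumptions 1 and 2, with binary $X$ and $T$ and at most $8N^9$ outcome values, such that the following hold with $N$ observations per environment.*

*(i) $P$ passes at order $N$. Hence, for every $K$, any level-$\alpha$ test of any collection of the constraints in Lemma 1 rejects $P$ with probability at most $\alpha$.*

*(ii) With $K=30$ and a suitable local rule, Algorithm 1 rejects $P$ with probability above $0.95$. It rejects every unconfounded model with probability below $0.05$.*

*Proof sketch.* Each environment favours one treatment in each stratum and prepares secrets that win the CHSH game on the favoured pair. Outcomes are shares of these secrets. Decoding one pair of secrets takes nearly all $N$ observations, so no subset can decode two pairs. The remaining treatments would still signal slightly, because they carry information about which pair is favoured. We choose the distribution of the propensity scores so that this information cancels exactly. Appendix B.3 gives the full proof.

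The test in Theorem 1 uses almost all observations in each environment. What if the inequalities may use only two, while the independencies may use $N$? Define

$$\Delta(N,\eta)=\sup_P\ \inf_{Q\text{ unconfounded}}\mathrm{KL}(P_2\,\|\,Q_2).$$

The supremum is over all models with binary outcome and any finite number of strata that satisfy Assumptions 1 and 2 and pass at order $N$.

**Theorem 2.** *Let $\omega=\operatorname{arccosh}\frac1{1-2\eta}$. There is an absolute constant $c_0>0$ such that, for all $N\ge2$ and $\eta\in(0,1/2)$,*

$$\frac{c_0}{N}\,e^{-7\omega N}\ \le\ \Delta(N,\eta)\ \le\ \frac{67}{N}\,e^{-\omega\lfloor N/4\rfloor}.$$

*Consequently, for $\eta\le1/4$ and $0<\epsilon\le1$, the least $N\ge2$ with $\Delta(N,\eta)\le\epsilon$ is*

$$\Theta\!\left(\eta^{-1/2}\log\big(1+\sqrt\eta/\epsilon\big)\right).$$

*Proof sketch.* For the upper bound, conditioning on at most half of the observations leaves mutual information $O(1/N)$ between two outcomes. The independencies among the other half let an unconfounded model reproduce all but an exponentially small fraction of the remaining dependence. For the lower bound, a random set of strata carries Gaussian outcome effects. Their covariance matrix is positive semidefinite on that set but not on all strata. A Chebyshev construction makes the treated individuals over-represent this set without signalling. Appendices B.4 and B.5 give the full proof.

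Since $\Delta(N,\eta)>0$, no finite order of independencies implies all the constraints on two observations. The gap stays of order $1/N$ until $N$ is about $\eta^{-1/2}$, and decays exponentially afterwards.

### 4.1 Influence of the assumptions

**Faithfulness** Our models satisfy (1) despite confounding. They are therefore unfaithful and do not contradict Karlsson and Krijthe (2023). Ruling out exact independence does not restore efficiency, however.

Let $P$ be the model of Theorem 1. Let $P'$ have the same law of $(w,\pi)$, with an outcome that takes one of two fixed values according to whether $\pi(1\mid0)>1/2$. Under $P'$, given $X_1=1$, $X_2=0$ and $T_1$, the treatment $T_2$ is informative about $Y_1$. The two models have the same law of settings, so $(1-\delta)P+\delta P'$ violates (1) for every $\delta>0$. Its data are within total variation distance $K\delta$ of those of $P$. A level-0.05 test of the constraints in Lemma 1 thus needs $K\ge0.9/\delta$ to reach power 0.95. For small $\delta$, Algorithm 1 still needs only 30 environments.

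**Degenerate mechanisms** In our realizations only $\Theta_U$ varies. Karlsson and Krijthe (2023, Sec. 4.1) show that this is enough variation for their theorem, so it is not the reason that the independence tests fail.

### 4.2 Testing the inequality

Let $X$ be binary and let $p\ge2$ and $n\ge1$ be integers. A *local rule* treats each stratum $x$ separately. It looks at the treatments of the first $n$ observations in that stratum and either abstains or returns an input $S_x\in\{0,1\}$. With the input it returns an ordered list of distinct observations among these $n$, whose treatment sequence must be determined by $(x,S_x)$. It then computes an output $O_x\in\mathbb Z_p$ from $S_x$ and the listed outcomes.

An environment is discarded if a stratum has fewer than $n$ observations or the rule abstains. Otherwise it is kept, and it *wins* if $O_0+O_1=S_0S_1$ in $\mathbb Z_p$. Let $W_{st}$ be the probability of winning, given that the environment is kept with inputs $(s,t)$.

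**Lemma 2.** *For any local rule and any unconfounded model under which all four input pairs have positive probability, $\sum_{s,t}W_{st}\le3$.*

> **Algorithm 1: Bell test for hidden confounding**
>
> 1. Apply the local rule to each environment.
> 2. If some input pair occurs in fewer than three kept environments, do not reject.
> 3. Otherwise, reject if and only if the first three environments with each input pair all win.

Given which environments are kept and their inputs, the wins are independent. By Lemma 2 and the inequality of arithmetic and geometric means, an unconfounded model is rejected with probability at most

$$\prod_{s,t}W_{st}^3\le(3/4)^{12}<0.032. \tag{2}$$

## 5 Discussion

Conditional independencies do not exhaust the evidence about hidden confounding in multi-environment data. In the worst case they carry none of it while a constant number of environments suffices, and a better independence test cannot change this. Our models are designed to be extreme, and the rule in Theorem 1 is tailored to its model. We ran no experiments and do not claim that such gaps are common in practice.

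**Societal impact** Passing an independence test should not be reported as a certificate of unconfoundedness. Likewise, a violated inequality refutes unconfoundedness only under the premise of independent mechanisms.

# Appendix

Appendix A lists open questions. Appendix B contains the proofs.

## A Future Work

We do not know whether Theorem 1 holds with a binary outcome when more strata are allowed. The constants $7$ and $1/4$ in the exponents of Theorem 2 do not match, and its upper bound uses Assumption 1. It would also be useful to learn a good local rule from held-out environments.

## B Proofs

For a model that passes at order $N$, write $\mu(y_J\mid v_J)$ for the law of $Y_J$ given $V_J=v_J$. Under Assumptions 1 and 2 every sequence of settings has positive probability, so $\mu$ is defined everywhere.

### B.1 Proof of Lemma 1

Fix an outcome value $y_0$. By exchangeability, $\mu(y_J\mid v_J)$ depends only on the multiset $\{(v_i,y_i):i\in J\}$. Let $m$ be the vector of these numbers, indexed by the nonempty multisets of size at most $N$ in which no $y_i$ equals $y_0$. By inclusion–exclusion, the law of $Y_{[N]}$ given $V_{[N]}$ is an affine function of $m$. With the law of $(w,\pi)$ held fixed, we therefore have $P_N=\Phi(m)$ for an affine map $\Phi$.

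Keep this law of $(w,\pi)$ and draw $q$ independently from an arbitrary distribution. The resulting model $Q$ is unconfounded, and $Q_N=\Phi(m')$, where $m'$ has coordinates $\mathbb E\prod_{i\in J}q(y_i\mid v_i)$. These are expectations of distinct nonconstant monomials in variables that range over a set with nonempty interior. The attainable vectors $m'$ thus form a convex set that lies in no affine hyperplane, and this set has nonempty interior.

If a polynomial $f$ vanishes on all unconfounded laws, then $f\circ\Phi$ vanishes on an open set and hence everywhere. So $f(P_N)=0$. Conditional independencies between finite-valued variables are systems of quadratic equations, which gives the last claim. ∎

### B.2 Proof of Lemma 2

Given $(w,\pi,q)$, the probability of being kept with inputs $(s,t)$ factors as $\phi(w)\psi_{st}(\pi)$. Here $\phi(w)$ is the probability that both strata contain at least $n$ observations. Under either condition of Definition 2, the law of $q$ given this event is therefore the same for all $(s,t)$.

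Given this event and $q$, the two outputs are independent. Their laws depend only on $(q,s)$ and $(q,t)$ respectively, because the input determines the listed treatments.

Draw $q$ from the common law, and then draw $O_{0,0},O_{0,1},O_{1,0},O_{1,1}$ independently from the four output laws. Then $W_{st}=\Pr(O_{0,s}+O_{1,t}=st)$. The three equations with $st=0$ imply $O_{0,1}+O_{1,1}=0\ne1$. So at most three of the four events occur, and taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 1

**Step 1: parameters.** Let $0<\varepsilon<\min\{\eta,(1-2\eta)/7\}$, to be fixed below, and put

$$k_1=\lfloor(1-\eta-2\varepsilon)N/2\rfloor,\qquad k_0=\lfloor(\eta-\varepsilon)N/2\rfloor,\qquad j=N-2k_0-2k_1.$$

Then $j=3\varepsilon N+O(1)$ and $k_1-k_0=(1-2\eta-\varepsilon)N/2+O(1)$. For large $N$ we have $k_1-k_0>j$, which is equivalent to

$$3k_1+k_0>N. \tag{3}$$

**Step 2: propensity scores.** Let $u_i=1-\eta-\varepsilon i/j$ for $i=0,\dots,j$, and let $\ell_0,\dots,\ell_j$ be the Lagrange basis for these nodes. On $[0,1]$,

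$$|\ell_l|\le\frac{(j/\varepsilon)^j}{l!\,(j-l)!}\le(2e/\varepsilon)^j.$$

Put $g_0(u)=u^{k_1}(1-u)^{k_0}$ and $\mathcal G=\{g_0f:\deg f\le j\}$. Interpolating $f$ gives, for every $g\in\mathcal G$,

$$g(1-u_i)=\sum_lL_{li}\,g(u_l),\qquad L_{li}=\frac{g_0(1-u_i)}{g_0(u_l)}\,\ell_l(1-u_i).$$

The largest absolute row sum $\delta_N$ of the matrix $L$ satisfies

$$\delta_N\le(j+1)\Big(\frac{2e}{\varepsilon}\Big)^{j}\Big(\frac{\eta+\varepsilon}{1-\eta-\varepsilon}\Big)^{k_1}\Big(\frac{1-\eta}{\eta}\Big)^{k_0}.$$

Take the logarithm of the right side, divide by $N$, and let $N\to\infty$ and then $\varepsilon\to0$. The limit is $-\frac{1-2\eta}2\log\frac{1-\eta}\eta<0$. We can therefore fix $\varepsilon=\varepsilon(\eta)$ so that $\delta_N\to0$.

Once $\delta_N<1/2$, the Neumann series shows that $m=(\mathrm{Id}+L)^{-1}\mathbf 1$ satisfies $|m_i-1|\le2\delta_N$. By the definition of $m$,

$$\sum_im_i\,[g(u_i)+g(1-u_i)]=\sum_ig(u_i)\qquad(g\in\mathcal G). \tag{4}$$

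Let $c=1-2\delta_N$ and let $X$ be a fair bit. Independently for each stratum $x$, the environment draws:

- a fair bit $a_x$;
- an independent index $i$ with probability $m_i/\sum_lm_l$;
- a flag $\sigma_x\in\{0,1\}$ that equals 1 with probability $c/m_i$.

It then sets $\pi(a_x\mid x)=u_i$, so Assumption 2 holds. For each $s\in\{0,1\}$ and $g\in\mathcal G$,

$$\mathbb E\big[g(\pi(s\mid x))\,\mathbf 1\{a_x=s,\ \sigma_x=1\}\big]=\frac{c\sum_ig(u_i)}{2\sum_im_i}=c\,\mathbb E\big[g(\pi(s\mid x))\big], \tag{5}$$

where the second equality is (4).

**Step 3: outcomes.** Choose a prime $p$ with $N^3<p<2N^3$. Under a reference law $\mathsf U$, the eight polynomials $F_{xt},F'_{xt}$ over $\mathbb Z_p$ are independent and uniform subject to $\deg F_{xt}<k_1$ and $\deg F'_{xt}<k_0$. Define the secrets

$$Z_{xs}=F_{xs}(0)+F'_{x,1-s}(0).$$

Let $\mathsf U_{st}$ be $\mathsf U$ conditioned on $Z_{0s}+Z_{1t}=st$. The environment draws its polynomials from $\mathsf U_{a_0a_1}$ if $\sigma_0=\sigma_1=1$, and from $\mathsf U$ otherwise. An individual with setting $(x,t)$ draws $R$ uniformly from $\mathbb Z_p\setminus\{0\}$ and has outcome

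$$Y=\big(R,\ F_{xt}(R),\ F'_{xt}(R)\big).$$

There are fewer than $p^3<8N^9$ outcome values.

**Step 4: proof of (i).** Fix $v_{[N]}$ and $J\subseteq[N]$. Say that $J$ *covers* $(s,t)$ if it contains at least $k_1$ observations with each of the settings $(0,s)$ and $(1,t)$, and at least $k_0$ with each of $(0,1-s)$ and $(1,1-t)$. This property depends only on $v_J$. Covering two different pairs takes $2k_1$ observations in one stratum and at least $k_1+k_0$ in the other. By (3), $J$ covers at most one pair.

Suppose that $J$ does not cover $(s,t)$. Then one of the four polynomials in $Z_{0s}+Z_{1t}$ is evaluated by $J$ at fewer points than it has coefficients, and all these points are nonzero. Under $\mathsf U$, its constant term is uniform and independent of $Y_J$ and the other polynomials jointly. Hence $Z_{0s}+Z_{1t}$ is independent of $Y_J$, and $Y_J$ has the same law under $\mathsf U_{st}$ as under $\mathsf U$.

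In particular, if $J$ covers no pair, the law of $Y_J$ given $v_{[N]}$ is the one induced by $\mathsf U$.

Now suppose that $J$ covers $(s,t)$. Among all $N$ observations, the likelihood of the treatments in stratum 0 is $u^{n_1}(1-u)^{n_0}$ with $u=\pi(s\mid0)$, where

$$n_1\ge k_1,\qquad n_0\ge k_0,\qquad n_0+n_1\le N-k_0-k_1=k_0+k_1+j.$$

This likelihood belongs to $\mathcal G$. The same holds in stratum 1, with $t$ in place of $s$. The two strata draw their propensity scores and flags independently, so (5) gives

$$\Pr(a_0=s,\ a_1=t,\ \sigma_0=\sigma_1=1\mid V_{[N]}=v_{[N]})=c^2.$$

Given $(a_0,a_1,\sigma_0,\sigma_1)$, the polynomials are independent of the settings. The law of $Y_J$ given $v_{[N]}$ is therefore the one induced by $c^2\mathsf U_{st}+(1-c^2)\mathsf U$.

In both cases the law depends only on $v_J$, so $P$ passes at order $N$. By Lemma 1, $P$ belongs to the null hypothesis of every test named in (i).

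**Step 5: proof of (ii).** Use the following local rule with $n=\lfloor(1-\varepsilon)N/2\rfloor$. The input $S_x$ is the majority treatment among the first $n$ observations of stratum $x$, with ties broken towards 0. List the first $k_1$ of them with treatment $S_x$ and then the first $k_0$ with the other treatment. Abstain if there are too few.

Interpolate the second outcome coordinate against $R$ in the first group, and the third coordinate against $R$ in the second group. Let $O_x$ be the sum of the two interpolants at 0. If a value of $R$ repeats, put $O_x=0$. The level follows from (2).

Under $P$, each of the following holds in a given environment with probability tending to 1 as $N\to\infty$.

- Both flags equal 1, since $c/m_i\to1$ uniformly in $i$.
- All values of $R$ are distinct, since $p>N^3$.
- The environment is kept and $S_x=a_x$ for both $x$. This follows from the law of large numbers, because $u_i\ge1-\eta-\varepsilon>1/2$, $(1-\varepsilon)(1-\eta-\varepsilon)>1-\eta-2\varepsilon$ and $(1-\varepsilon)\eta>\eta-\varepsilon$.

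On these events $O_x=Z_{xa_x}$, and the environment wins. The pairs $(a_0,a_1)$ are uniform and independent across environments. With $K=30$, the probability of not rejecting is therefore at most

$$4\Pr\big(\mathrm{Bin}(30,\tfrac14)\le2\big)+o(1)=4\big(\tfrac34\big)^{30}\big(1+10+\tfrac{435}9\big)+o(1)<0.043+o(1).\qquad∎$$

### B.4 Proof of the upper bound in Theorem 2

For $v=(x,t)$ write $\pi_v=\pi(t\mid x)$ and $q_v=q(\cdot\mid v)$. Let $\mu_v$ and $\mu_{vv'}$ be the laws of one and two outcomes under $\mu$. By Assumption 1, for $J\subseteq[n]$ and $n\le N$,

$$\mu(y_J\mid v_J)=\Pr(Y_J=y_J\mid V_{[n]}=v_{[n]})=\frac{\mathbb E\big[\prod_{i\le n}\pi_{v_i}\prod_{i\in J}q_{v_i}(y_i)\big]}{\mathbb E\prod_{i\le n}\pi_{v_i}}.$$

By linearity,

$$\mathbb E\Big[g\prod_{i\in J}q_{v_i}(y_i)\Big]=\mu(y_J\mid v_J)\,\mathbb E[g] \tag{6}$$

for every polynomial $g$ of degree at most $N$ in the variables $\pi_v$ that is divisible by $\prod_{i\in J}\pi_{v_i}$.

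**Step 1: conditioning.** Consider an auxiliary experiment in which the $V_i$ are i.i.d. with law $\lambda(x,t)=w(x)/2$ and the outcomes follow $\mu$. Let $H_r=H(Y_{r+1}\mid V_{[r+1]},Y_{[r]})\in[0,\log2]$. By exchangeability and Definition 3,

$$I(Y_{r+1};Y_{r+2}\mid V_{[r+2]},Y_{[r]})=H_r-H_{r+1}.$$

These differences telescope, so one of them, with $0\le r<\lfloor N/2\rfloor$, is at most $\log2/\lfloor N/2\rfloor\le3\log2/N$. Fix this $r$, and let $\zeta=(V_{[r]},Y_{[r]})$ have its law in the auxiliary experiment.

Let $P^\zeta$ be the posterior distribution of the environment under $P$, given that its first $r$ observations equal $\zeta$. It satisfies Assumptions 1 and 2. It also passes at order $N-r$, with

$$\mu^\zeta(y_J\mid v_J)=\mu(y_{[r]},y_J\mid v_{[r]},v_J)\big/\mu(y_{[r]}\mid v_{[r]}).$$

Thus $\mathbb E_\zeta\,\mu^\zeta_{vv'}=\mu_{vv'}$, and the choice of $r$ says that

$$\mathbb E_\zeta\sum_{v,v'}\lambda(v)\lambda(v')\,\mathrm{KL}\big(\mu^\zeta_{vv'}\,\|\,\mu^\zeta_v\otimes\mu^\zeta_{v'}\big)\le\frac{3\log2}N. \tag{7}$$

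**Step 2: a new outcome mechanism.** Let $D=\lfloor N/4\rfloor$, let $C_D$ be the Chebyshev polynomial of degree $D$, and put

$$h(u)=\frac{\cosh(D\omega)-C_D\big(\frac{1-2u}{1-2\eta}\big)}{\cosh(D\omega)+1},\qquad\beta=\frac2{\cosh(D\omega)+1}\le4e^{-D\omega}.$$

Then $h(0)=0$, and $0\le1-\beta\le h\le1$ on $[\eta,1-\eta]$. Draw $\zeta$, draw $(\pi,q)$ from $P^\zeta$, and define the probability distributions

$$\tilde q_v=\mu^\zeta_v+h(\pi_v)\,(q_v-\mu^\zeta_v).$$

The polynomial $h(\pi_v)$ is divisible by $\pi_v$, and $h(\pi_v)h(\pi_{v'})$ is divisible by $\pi_v\pi_{v'}$. Both have degree at most $2D\le N-r$. Expanding the product and applying (6) to $P^\zeta$ gives

$$\mathbb E[\tilde q_v\otimes\tilde q_{v'}\mid\zeta]=\tau\,\mu^\zeta_{vv'}+(1-\tau)\,\mu^\zeta_v\otimes\mu^\zeta_{v'},$$

where $\tau=\mathbb E[h(\pi_v)h(\pi_{v'})\mid\zeta]\in[0,1]$ satisfies $1-\tau\le2\beta$. By convexity, the divergence of $\mu^\zeta_{vv'}$ from this mixture is at most $2\beta\,\mathrm{KL}(\mu^\zeta_{vv'}\|\mu^\zeta_v\otimes\mu^\zeta_{v'})$.

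**Step 3: conclusion.** Let $Q$ use the covariate distribution $w$, the outcome distribution $\tilde q$, and a propensity score drawn afresh from $P$. Then $Q$ is unconfounded. It has the same law of $(V_1,V_2)$ as $P$, and this law is at most $4\,\lambda\otimes\lambda$. Joint convexity of the divergence and (7) give

$$\mathrm{KL}(P_2\|Q_2)\le4\cdot2\beta\cdot\frac{3\log2}N\le\frac{67}Ne^{-\omega\lfloor N/4\rfloor}.\qquad∎$$

### B.5 Proof of the lower bound and the last claim in Theorem 2

Put $B=\cosh(N\omega)>1$ and $\gamma=1/B\ge e^{-N\omega}$. We use two published facts.

- **(F1)** (Vershynin, 2018, Theorem 4.6.1.) Let a $d\times N$ matrix have independent, centred, isotropic rows whose sub-Gaussian norms are bounded by an absolute constant. With probability at least $1-2e^{-z^2}$, its operator norm is at most $\sqrt d+C(\sqrt N+z)$, where $C$ is absolute.
- **(F2)** (O'Donnell, 2014, Theorem 9.24.) A nonconstant polynomial $f$ of degree at most $N$ in independent fair bits satisfies $\Pr(f>\mathbb Ef)\ge\frac14e^{-2N}$.

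**Step 1: propensity scores.** Let $\eta=u_0<\dots<u_N=1-\eta$ be the points at which $C_N(\frac{1-2u_i}{1-2\eta})=(-1)^i$, and let $\ell_i$ be their Lagrange basis. The number $\ell_i(0)$ has sign $(-1)^i$. Interpolation at 0 gives

$$\sum_i\ell_i(0)=1,\qquad\sum_i|\ell_i(0)|=B,\qquad\sum_i\ell_i(0)u_i^k=0\quad(1\le k\le N).$$

Hence the positive and negative parts $\chi^\pm$ of $\sum_i\ell_i(0)\delta_{u_i}$ have masses $(B\pm1)/2$ and equal moments of orders $1,\dots,N$. Define probability measures on $[\eta,1-\eta]$ by

$$\nu_1=\tfrac12\delta_{1/2}+\tfrac1{B-1}\chi^-,\qquad\nu_0=\tfrac{B-1}{2B}\delta_{1/2}+\tfrac1B\chi^+.$$

They satisfy

$$\int g\,d\nu_0=(1-\gamma)\int g\,d\nu_1\qquad\text{whenever }\deg g\le N\text{ and }g(0)=0. \tag{8}$$

**Step 2: random sets of strata.** Let $d=\lceil C_0N/\gamma^2\rceil$ for a large absolute constant $C_0$, and let $\Lambda=(1+\gamma/4)d/(2N)>1$. Given unit vectors $\xi_1,\dots,\xi_d\in\mathbb R^N$, call $s\in\{0,1\}^d$ *good* if $\|\sum_xs_x\xi_x\xi_x^\top\|\le\Lambda$.

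Choose the $\xi_x$ uniformly from $\{\pm N^{-1/2}\}^N$ and $s$ uniformly, all independently. Apply (F1) to the rows $\sqrt{2N}s_x\xi_x$ with $z=2\sqrt N$. For large $C_0$ we have $(\sqrt d+3C\sqrt N)^2\le(1+\gamma/4)d$. So $s$ fails to be good with probability at most $2e^{-4N}<\frac14e^{-2N}$. Fix vectors for which this bound holds over $s$ alone.

There is a distribution on the good vectors $s$ under which any $N$ coordinates are independent fair bits. If there were not, the origin would lie outside the convex hull of the points

$$\Big(\prod_{x\in A}(2s_x-1)\Big)_{1\le|A|\le N},\qquad s\text{ good}.$$

A separating hyperplane would then give a polynomial of degree at most $N$ and mean zero that is negative at every good $s$. This contradicts (F2).

Let $\Gamma_{xy}=\langle\xi_x,\xi_y\rangle$. This matrix is positive semidefinite, with rank at most $N$ and trace $d$. More than half of all $s$ are good, so some $s$ and its complement are both good, which gives $\|\Gamma\|\le2\Lambda$. Therefore

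$$d^2/N\le\|\Gamma\|_F^2\le2\Lambda d. \tag{9}$$

**Step 3: the model.** Let $X$ be uniform on $[d]$ and $Y\in\{\pm1\}$. An environment draws $s$ from the distribution of Step 2. Given $s$, it draws $\pi(1\mid x)\sim\nu_{s_x}$ independently for each $x$. It also draws, independently of $\pi$ given $s$, a centred Gaussian vector $(G_x)_{x:s_x=1}$ whose covariance is the corresponding principal submatrix of

$$\sqrt\gamma\,(\mathrm{Id}-\Gamma/\Lambda).$$

This submatrix is positive semidefinite because $s$ is good. The outcome has mean $\sin G_x$ if $X=x$, $T=1$ and $s_x=1$. Otherwise it has mean 0.

Condition on $V_{[N]}$. At most $N$ strata appear. Their bits $s_x$ are independent a priori and the likelihood factorizes, so they remain independent. In a stratum with at least one treated observation, the likelihood is a polynomial in $\pi(1\mid x)$ of degree at most $N$ that vanishes at 0. By (8), the bit of such a stratum equals 1 with posterior probability

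$$c=1/(2-\gamma).$$

Given $s$ and $V_{[N]}$, the law of $Y_J$ depends only on $V_J$ and on the bits of the strata that have a treated observation in $J$. This is because a Gaussian marginal is determined by its own covariance submatrix. Those bits are i.i.d. Bernoulli($c$) whatever the other settings are. So the model passes at order $N$.

**Step 4: a violated inequality.** Let $M_{xy}=\mathbb E[Y_1Y_2\mid V_1=(x,1),V_2=(y,1)]$, and let $b=\sqrt\gamma(1-1/\Lambda)\in(0,1)$. Centred jointly Gaussian variables with variance $b$ and covariance $z$ satisfy $\mathbb E[\sin G\sin G']=e^{-b}\sinh z$. Hence

$$M_{xx}=ce^{-b}\sinh b,\qquad M_{xy}=-c^2e^{-b}\sinh(\sqrt\gamma\,\Gamma_{xy}/\Lambda)\quad(x\ne y).$$

Using $z\sinh z\ge z^2$, the bound $\sinh b\le b+\gamma^{3/2}/5$ and (9), we get

$$\sum_{x,y}\Gamma_{xy}M_{xy}\le ce^{-b}\sqrt\gamma\,d\Big[1-\frac1\Lambda+\frac\gamma5-\frac{cd}{N\Lambda}+\frac c\Lambda\Big].$$

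Here $c<1$ and

$$\frac{cd}{N\Lambda}=\frac1{(1-\gamma/2)(1+\gamma/4)}\ge1+\frac\gamma4,$$

so the bracket is at most $-\gamma/20$. Since $ce^{-b}\ge1/(2e)$,

$$\sum_{x,y}\Gamma_{xy}M_{xy}\le-\theta d,\qquad\theta=\gamma^{3/2}/110. \tag{10}$$

**Step 5: distance from the unconfounded models.** Let $Q$ be unconfounded with $\kappa=\mathrm{KL}(P_2\|Q_2)<\infty$. Define $M'$ from $Q$ as $M$ was defined from $P$. Let $\bar q_x$ be the mean of $q(\cdot\mid x,1)$, and consider the two cases of Definition 2.

- If $q\perp(w,\pi)$, put $\rho_{xy}=1$. Then $\rho_{xy}M'_{xy}=\mathbb E_Q[\bar q_x\bar q_y]$.
- Otherwise $\pi\perp(w,q)$, and we put $\rho_{xy}=d^2\,\mathbb E_Q[w(x)w(y)]$. Then $\rho_{xy}M'_{xy}=d^2\,\mathbb E_Q[w(x)\bar q_x\,w(y)\bar q_y]$.

In both cases the matrix $(\rho_{xy}M'_{xy})$ is positive semidefinite, so $\sum_{x,y}\Gamma_{xy}\rho_{xy}M'_{xy}\ge0$.

Under $P$ we have $\mathbb E\,\pi(1\mid x)\ge1/8$. Each event $\{V_1=(x,1),V_2=(y,1)\}$ therefore has probability at least $1/(64d^2)$, by independence if $x\ne y$ and by Jensen's inequality if $x=y$. The chain rule and Pinsker's inequality give the first bound below. The second follows from $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$, applied to the laws of $(X_1,X_2)$:

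$$\sum_{x,y}(M_{xy}-M'_{xy})^2\le128\,d^2\kappa,\qquad\sum_{x,y}(\sqrt{\rho_{xy}}-1)^2\le d^2\kappa.$$

Entrywise, $|\rho M'-M|\le|M'-M|+2|\sqrt\rho-1|+(\sqrt\rho-1)^2$ and $|\Gamma|\le1$. By (10), the Cauchy–Schwarz inequality and (9),

$$\theta d\le\sum_{x,y}\Gamma_{xy}(\rho_{xy}M'_{xy}-M_{xy})\le14\,d\sqrt{2\Lambda d\,\kappa}+d^2\kappa.$$

One of the last two terms is at least $\theta d/2$. In either case $\kappa\ge\theta^2/(1568\,\Lambda d)$. Since $\Lambda d=O(N\gamma^{-4})$, we conclude that

$$\kappa\ge c_0\gamma^7/N\ge c_0e^{-7\omega N}/N.$$

**Step 6: the last claim.** For $\eta\le1/4$ we have $\omega=\Theta(\sqrt\eta)$ and $e^{-\omega\lfloor N/4\rfloor}\le4e^{-\omega N/4}$. So $\Delta(N,\eta)$ lies between two expressions of the form $AN^{-1}e^{-a\omega N}$ with absolute constants $A,a>0$. Such an expression decreases in $N$ and equals $\epsilon$ at

$$N=\frac{\mathcal W(aA\omega/\epsilon)}{a\omega},$$

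where $\mathcal W$ is Lambert's function. The claim follows from $\mathcal W(z)=\Theta(\log(1+z))$ for $z>0$. Rounding up to an integer $N\ge2$ changes only the constants, because $\eta^{-1/2}\log(1+\sqrt\eta/\epsilon)\ge0.8$ when $\eta\le1/4$ and $\epsilon\le1$. ∎
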